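# Tight error bounds for private Neural Network queries in terms of the certified Lipschitz radius

Claude

*Autonomous unpublished manuscript*

## Abstract

The output of a trained network can be privatized by testing its $\ell_\infty\to\ell_1$ Lipschitz constant near the input and then adding Laplace noise. With $m$ outputs, the resulting $\ell_1$ error is linear in $m$. We determine how far this can be improved, in the worst case over ReLU networks with $d\ge\max\{m^2,2\}$ inputs, for $\epsilon\le1$ and $0<\delta\le\epsilon^2/(10m^2)$. Normalize the privacy radius and the Lipschitz bound to 1, and require accuracy wherever the bound holds within a radius $\rho\ge 8\ln(1/\delta)/\epsilon$. Up to universal constants, the optimal error is
$$\min\Big\{\frac m\epsilon,\ A+\frac{A^2}{\rho}\Big\},\qquad A=\frac{\sqrt{m\ln d\,\ln(1/\delta)}}{\epsilon}.$$
Laplace noise is therefore optimal at the radius used by Propose-Test-Release, while a larger certified radius replaces $m$ by $\sqrt{m\ln d\ln(1/\delta)}$ whenever this is smaller. The lower bound holds for mechanisms that know the network and have unlimited computation. The matching mechanism is not computationally efficient.

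## 1. Introduction

In collaborative inference, a user applies a public network to sensitive data and sends the result to an untrusted server. Anonymous (2022), which we call the source paper, adds a formal privacy guarantee after the network has been trained; see also Singh et al. (2023). Following Propose-Test-Release (PTR) (Dwork & Lei, 2009), the user proposes a Lipschitz bound, privately tests that it holds around the input, and adds Laplace noise to the output. The implementation measures inputs in $\ell_\infty$ and outputs in $\ell_1$.

With these norms it is unclear whether Laplace noise is the right choice. Its error is linear in the output dimension $m$, whereas for a linear network Grothendieck's inequality gives error proportional to $\sqrt m$ (Sec C). A ReLU network is linear only on small pieces, and noise shaped to the current piece can reveal which piece it is. We ask how much of the square-root saving survives, and how large a neighborhood must be certified to obtain it.

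Our scope is the worst-case error with unrestricted computation. We define the problem in Sec 2, give a new release step in Sec 3, and construct hard networks in Sec 4. Related work is in Sec A and all proofs are in Sec B. In the parameter range of the abstract, our contributions are:

- We show that no mechanism improves on Laplace noise by more than a constant factor if it must answer on all inputs that the source paper's test reliably accepts. This remains true with a test radius $\ln d$ times larger.
- Beyond that radius, we give a mechanism whose error falls in inverse proportion to the radius, until it reaches the floor $\min\{m/\epsilon,A\}$.
- We prove that this whole curve is optimal. The floor is attained by globally Lipschitz ReLU networks of size polynomial in $d$.

## 2. Privacy Definition

Let $f:\mathbb R^d\to\mathbb R^m$ be public. Its domain is the embedding space of the source paper. Write $\mathcal N(x,r)$ for the closed $\ell_\infty$ ball, and $\mathcal L(f,\mathcal N)$ for the $\ell_\infty\to\ell_1$ Lipschitz constant of $f$ on $\mathcal N$, which is zero on a single point.

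A mechanism $\mathcal M$ takes values in $\mathbb R^m\cup\{\perp\}$. It is **$(\epsilon,\delta,R)$-private** if, for all measurable $S$ and all $x,x'\in\mathbb R^d$ with $\|x-x'\|_\infty\le R$,
$$\mathbb P(\mathcal M(x)\in S)\le e^\epsilon\,\mathbb P(\mathcal M(x')\in S)+\delta.\tag{1}$$
This is the source paper's semantic neighborhood privacy, a variant of the metric privacy of Chatzikokolakis et al. (2013). Iterating (1) gives group privacy: for an integer $n$, inputs within distance $nR$ satisfy (1) with parameters $(n\epsilon,\,ne^{n\epsilon}\delta)$.

### 2.1. Accuracy in a certified neighborhood

Fix a proposed bound $\Delta>0$ and a radius $\rho\in(0,\infty]$. An input $x$ is **$\rho$-stable** if $\mathcal L(f,\mathcal N(x,\rho))\le\Delta$. A mechanism has **error $\alpha$ at radius $\rho$** if, on every $\rho$-stable input $x$, it returns a vector within $\ell_1$ distance $\alpha$ of $f(x)$ with probability at least $0.9$.

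Let $\alpha^*(\rho)$ be the supremum, over ReLU networks $f$, of the infimum of the errors of private mechanisms. The mechanism may depend on $f$ arbitrarily.

**Theorem 2.1.** *Let $d\ge\max\{m^2,2\}$, $0<\epsilon\le1$, $0<\delta\le\epsilon^2/(10m^2)$ and $t=\ln(1/\delta)$. For $8Rt/\epsilon\le\rho\le\infty$,*
$$\alpha^*(\rho)=\Theta\Big(\Delta\min\Big\{\frac{mR}{\epsilon},\ A+\frac{A^2}\rho\Big\}\Big),\qquad A=\frac R\epsilon\sqrt{m\,t\ln d},$$
*with universal implied constants.*

This combines Theorems 3.5 and 4.5. Replacing $f$ by $f(R\,\cdot)/(\Delta R)$, we assume $\Delta=R=1$ from now on. The letters $c,C$ denote positive universal constants that may change between occurrences.

If $m\le t\ln d$, Laplace noise is optimal at every radius in the theorem. Otherwise there are three regimes.

| Certified radius | Order of the optimal error |
|---|---|
| $8t/\epsilon\le\rho\le t\ln d/\epsilon$ | $m/\epsilon$ |
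| $t\ln d/\epsilon\le\rho\le A$ | $mt\ln d/(\epsilon^2\rho)$ |
| $\rho\ge A$ | $\sqrt{mt\ln d}/\epsilon$ |

The source paper's test operates at $\rho=\Theta(t/\epsilon)$.

## 3. Improving on Laplace noise

**Setup:** In this section $d\ge2$, $\epsilon\le1$, $\delta\le1/10$, and $f$ is any function. Fix a finite $\rho\ge8t/\epsilon$ and let
$$\varphi(x)=\sup\{r\in[0,\rho]:\mathcal L(f,\mathcal N(x,r))\le1\}.$$
This is a capped version of the radius that the source paper tests, without its cut-off at $R$. The following is the usual PTR argument.

**Lemma 3.1.** *Suppose a randomized map $\mathcal K$ satisfies (1) with parameters $(\epsilon/2,\delta)$ whenever $\|x-x'\|_\infty\le1$ and $\varphi(x)>\rho/2$. Return $\mathcal K(x)$ if $\varphi(x)+\mathsf{Lap}(2/\epsilon)\ge3\rho/4$, and return $\perp$ otherwise. This mechanism is $(\epsilon,\delta,1)$-private. A $\rho$-stable input passes the test with probability at least $1-\delta/2$.*

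Adding $\mathsf{Lap}(2/\epsilon)$ to each coordinate of $f(x)$ is one valid choice of $\mathcal K$, with expected error $2m/\epsilon$. We construct another by writing the output in unary, smoothing this code as a function of the input, and adding Gaussian noise.

**Random walks on stable inputs:** Fix $r$ with $r^2\ge8\ln(16d)$. Let $T\ge1$ be the largest power of two not exceeding $r^2/(8\ln(16d))$. Let $\mathcal V$ be the set of $r$-stable points of $\mathbb Z^d$. Two points of $\mathcal V$ are adjacent if their $\ell_\infty$ distance is 1.

**Lemma 3.2.** *Let $(X_n)$ be a stationary reversible Markov chain on a finite subset of $\mathcal V$, each of whose steps stays in place or moves to an adjacent point. Then*
$$\mathbb E\|f(X_n)-f(X_0)\|_1\le2r\lceil n/T\rceil\qquad(n\ge0).$$

**Smoothing the unary code:** Let $\kappa(a)=\min\{1,\max\{0,a\}\}$. For $\eta>0$, define $\psi:\mathbb R^m\to\ell_2([m]\times\mathbb Z)$ by
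$$\psi(y)_{ij}=\kappa(y_i/\eta-j)-\kappa(-j).$$
The sum $\sum_j|\kappa(a-j)-\kappa(a'-j)|$ equals $|a-a'|$, and each term is at most 1. Hence
$$\|\psi(y)-\psi(y')\|_2^2\le\|y-y'\|_1/\eta.\tag{2}$$
A duality argument of Ball (1992) turns Lemma 3.2 into a bound that holds at every point and every edge.

**Lemma 3.3.** *There is a map $F:\mathcal V\to\ell_2([m]\times\mathbb Z)$ such that, for every $v\in\mathcal V$ and every $u$ adjacent to $v$,*
$$\|F(v)-\psi(f(v))\|_2^2\le\frac{4r}\eta,\qquad\|F(u)-F(v)\|_2^2\le\frac{4r}{\eta T}.$$

**Decoding:** Recovering $y_i$ from a noisy unary code amounts to locating a change point. Let $\xi$ be an array of independent standard Gaussians.

**Lemma 3.4.** *There is a decoder such that, for all $y\in\mathbb R^m$ and $e\in\ell_2([m]\times\mathbb Z)$,*
$$\mathbb E\|\mathrm{Dec}(\psi(y)+e+\xi)-y\|_1\le\eta\,(73m+8\|e\|_2^2).$$

Algorithm 1 combines these steps.

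**Theorem 3.5.** *Let $d\ge2$, $m\ge1$, $0<\epsilon\le1$, $0<\delta\le1/10$ and $8t/\epsilon\le\rho\le\infty$. Every $f:\mathbb R^d\to\mathbb R^m$ has an $(\epsilon,\delta,1)$-private mechanism with error at most $C\min\{m/\epsilon,A+A^2/\rho\}$ at radius $\rho$.*

## 4. Constructing hard networks

**Setup:** We start from a bounded-degree graph whose vertex labels are hard to release privately. Passing to a cover without short cycles preserves this hardness. The cover is locally a tree, which lets a network extend the labels to a thick neighborhood in $\ell_\infty$ with a bounded Lipschitz constant. We view graphs as metric spaces whose edges are unit intervals.

**The base graph:** For each even $k\ge4$, fix a simple cubic graph $\Gamma$ on $[k]$ whose spectral gap is at least a universal constant. Such graphs exist by Bollobás (1988) and Cheeger's inequality.

Let $B$ have vertex set $\{0,1\}^k\times[k]$. Join $(s,i)$ to $(s,j)$ for each edge $ij$ of $\Gamma$. Also join it to $(s^{\oplus i},i)$, where $s^{\oplus i}$ is $s$ with bit $i$ flipped. This 4-regular graph is the lamplighter graph over $\Gamma$. The **label** of $(s,i)$ is $s$.

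Cut each edge of $B$ into an odd number $\ell$ of equal pieces. Let $Z_1,\dots,Z_b$ be independent uniform pieces, and let $X_j$ be an independently chosen uniform endpoint of $Z_j$. Write $X=(X_j)_j$ and $Z=(Z_j)_j$. Information is measured in nats.

**Lemma 4.1.** *If a finite-valued $Y$ is generated from $X$ with independent randomness, then*
$$I(X;Y)\le C\ell^2(k+\ln\ell)\,I(X;Y\mid Z).$$

The constant does not depend on $b$. This matters because $\ell_\infty$ privacy protects a simultaneous move in all $b$ blocks.

**Removing short cycles:** We use the construction of Margulis (1982).

**Lemma 4.2.** *For every integer $h\ge2$, the graph $B$ has a cover $G$ with girth greater than $2h$ and at most $k2^k10^{4h}$ vertices.*

**Realizing the labels by a network:** Give each vertex $v$ of $G$ the label $\lambda(v)$ of its image in $B$.

**Lemma 4.3.** *Let $20\le h\le k$. There are $D\le32k\,9^h$, a 1-Lipschitz map $\iota:G\to\ell_\infty^D$, and a ReLU network $\Lambda:\mathbb R^D\to\mathbb R^k$ of size $2^{O(k)}$ such that:*

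1. *$\Lambda(\iota(v))=\lambda(v)$ and $\mathcal L(\Lambda,\mathcal N(\iota(v),h/20))\le2$ for every vertex $v$;*
2. *$\mathcal L(\Lambda,\mathbb R^D)\le2+40k/h$.*

Running rescaled copies of $\Lambda$ in parallel gives a family of lower bounds.

**Lemma 4.4.** *There is a universal $c_0\in(0,1)$ with the following property. Let $0<\epsilon\le1$ and $0<\delta\le\epsilon^2/(10m^2)$. Let $40\le h\le k$ be even, let $\ell$ be odd, and let $1\le\tau\le t/2$. Assume*
$$\ln\ell\le2k,\qquad\tau\ell^2k\le c_0m,\qquad32m\,9^h\le d.$$
*Then $\alpha^*(\rho)\ge c\,\tau\ell k/\epsilon$ for all $\rho\le\tau\ell h/(80\epsilon)$. If $k=h$, the bound holds for all $\rho$, and the hard network is globally 1-Lipschitz and has size $d^{O(1)}$.*

**Theorem 4.5.** *Let $d\ge\max\{m^2,2\}$, $0<\epsilon\le1$ and $0<\delta\le\epsilon^2/(10m^2)$. For every $\rho\in(0,\infty]$,*
$$\alpha^*(\rho)\ge c\min\{m/\epsilon,\ A+A^2/\rho\}.$$
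*For $\rho=\infty$, this is witnessed by a globally 1-Lipschitz ReLU network of size $d^{O(1)}$.*

## 5. Conclusion

In the range of Theorem 2.1, we have determined the worst-case error of posthoc privacy up to constants. At the source paper's test radius, its choice of Laplace noise is optimal. Any further worst-case improvement requires certifying a larger neighborhood. Even a global certificate leaves a dependence on $d$ that linear networks do not have.

---

**Algorithm 1: PTR with a smoothed unary code**

*Public parameters:* a finite $\rho\ge8t/\epsilon$; a radius $r\le\rho/4$ with $r^2\ge8\ln(16d)$; $T$ as in Sec 3; $\eta=64tr/(\epsilon^2T)$; and a map $F$ from Lemma 3.3. None of these depends on the input $x$.

1. If $\varphi(x)+\mathsf{Lap}(2/\epsilon)<3\rho/4$, return $\perp$.
2. Round coordinatewise to $v=\lfloor x\rfloor$. If $v\notin\mathcal V$, return $\perp$.
3. Return $\mathrm{Dec}(F(v)+\xi)$.

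---

## A. Related Work

**Generic mechanisms.** Laplace output noise has error $O(m/\epsilon)$. Privatizing the input with the optimal $\ell_\infty$ mechanism (Ghazi et al., 2021) gives error $O(\sqrt{dt}/\epsilon)$ on globally Lipschitz networks, which is no better when $d\ge m^2$. To our knowledge, no bound below $m/\epsilon$ was known for general networks in this range. The geometric mechanisms of Hardt & Talwar (2010) and Nikolov et al. (2013) adapt to the shape of a linear query.

**Privacy wrappers.** Linder et al. (2025) obtain optimal error and locality for scalar black-box functions under deletion of records. Afzali et al. (2026) handle vector outputs by returning a point in the convex hull of nearby values. These works use a different neighboring relation, and they do not give a trade-off between radius and error of the kind in Theorem 2.1.

**Lipschitz extension.** Raskhodnikova & Smith (2015) use vector-valued extensions for privacy. A recent preprint (OpenAI, 2026) establishes extension from subsets of Hilbert space into $\ell_1$. Extension followed by Laplace noise still has error linear in $m$.

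**Techniques.** The duality and resolvent in Lemma 3.3 come from Ball (1992). The forward and backward martingales in Lemma 3.2 come from Naor et al. (2006). The unary embedding is classical, and Gaussian noise in infinite dimensions is treated by Hall et al. (2013). Linial et al. (2002) connect girth with the speed of Markov chains. Lemma 4.1 follows the standard route from log-Sobolev inequalities to tensorized information contraction (Raginsky, 2016).

Information arguments for privacy lower bounds appear in McGregor et al. (2010). Steinke & Ullman (2016) use group privacy to obtain a factor $\sqrt t$, and their top-$k$ selection bound (2017) also combines composition with a logarithmic dimension factor.

## B. Proofs

### Proof of Lemma 3.1

We have $\mathcal N(x',r-\|x-x'\|_\infty)\subseteq\mathcal N(x,r)$, so $\varphi$ is 1-Lipschitz. The result of the test is therefore $(\epsilon/2,0,1)$-private.

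Fix neighbors $x,x'$. If $\varphi(x)>\rho/2$, composition gives (1). Otherwise $x$ passes with probability at most $\frac12e^{-\epsilon\rho/8}\le\delta/2$. Its probability of failing is at most $e^{\epsilon/2}$ times that of $x'$, so (1) holds again.

A $\rho$-stable input has $\varphi(x)=\rho$ and fails with probability $\frac12e^{-\epsilon\rho/8}\le\delta/2$. ∎

### Proof of Lemma 3.2

Let $\beta(v)=\mathbb E[X_1-X_0\mid X_0=v]$, so that $\|\beta(v)\|_\infty\le1$. For $n\ge1$, set
$$M=X_n-X_0-\sum_{j=0}^{n-1}\beta(X_j),\qquad M^*=X_0-X_n-\sum_{j=1}^{n}\beta(X_j).$$
Each coordinate of $M$ is a sum of $n$ martingale differences, each confined to a predictable interval of length 2. By reversibility, $M^*$ has the same law as $M$. Also,
$$2(X_n-X_0)=M-M^*+\beta(X_0)-\beta(X_n).$$
Since $r\ge2$, the event $\|X_n-X_0\|_\infty>r$ forces $\|M\|_\infty$ or $\|M^*\|_\infty$ to exceed $r/2$. The Azuma–Hoeffding inequality gives
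$$\mathbb P(\|X_n-X_0\|_\infty>r)\le4d\,e^{-r^2/(8n)}.$$
For $n\le T/2^j$, this is at most $4d(16d)^{-2^j}\le4^{-2^j}$.

Now let $n\le T$. Starting from $[0,n]$, split an integer time interval as evenly as possible whenever the positions at its ends are more than $r$ apart. Intervals of length 1 are never split. At depth $j$ there are at most $2^j$ possible intervals, each of length at most $T/2^j$. By stationarity, the expected number of splits is at most $\sum_{j\ge0}2^j4^{-2^j}<1$.

The expected number of final intervals is thus at most 2. Across each of them $f$ changes by at most $r$, because its endpoints are $r$-stable and within distance $r$. For general $n$, divide time into $\lceil n/T\rceil$ intervals of length at most $T$. ∎

### Proof of Lemma 3.3

Put $g=\psi\circ f$, and first consider a finite set $\mathcal V_0\subseteq\mathcal V$. The maps $F:\mathcal V_0\to\operatorname{conv}g(\mathcal V_0)$ form a compact convex set. By the minimax theorem, it suffices to prove the following. Given nonnegative weights $a_v$ on vertices and $w_{uv}$ on unordered edges, with total weight 1, some such $F$ satisfies
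$$\sum_va_v\|F(v)-g(v)\|_2^2+T\sum_{uv}w_{uv}\|F(u)-F(v)\|_2^2\le4r/\eta.\tag{3}$$

Let $p_v=a_v+\sum_uw_{uv}$, and discard vertices with $p_v=0$. Define $P(v,u)=w_{uv}/p_v$ and $P(v,v)=a_v/p_v$. This chain is reversible with respect to $p$, and $\sum_vp_v\le2$. Set
$$Q=(I+T(I-P))^{-1}=\sum_{n\ge0}\frac1{T+1}\Big(\frac T{T+1}\Big)^nP^n,\qquad F=Qg.$$
The matrix $Q$ runs the chain for an independent geometric time $\nu$ of mean $T$. In particular, $F$ takes values in the convex hull.

Use the inner product weighted by $p$. We have $g-F=T(I-P)F$, and the edge sum in (3) equals $\langle F,(I-P)F\rangle_p$. The left side of (3) is therefore at most
$$\|g-F\|_p^2+\langle F,g-F\rangle_p=\langle g,(I-Q)g\rangle_p=\frac{\sum_vp_v}2\,\mathbb E\|g(X_\nu)-g(X_0)\|_2^2,$$
where the chain is stationary. By (2) and Lemma 3.2, this is at most $(2r/\eta)\,\mathbb E\lceil\nu/T\rceil\le4r/\eta$.

Finally, exhaust $\mathcal V$ by finite sets. Each coordinate of each $F(v)$ stays bounded, so a diagonal subsequence converges coordinatewise. Fatou's lemma preserves both inequalities. ∎

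### Proof of Lemma 3.4

We decode each row $i$ separately. Put $a=y_i/\eta$. Adding $\kappa(-j)$ to the observed entry gives
$$o_j=\kappa(a-j)+e_{ij}+\xi_{ij}.$$
Define $\Sigma:\mathbb Z\to\mathbb R$ by $\Sigma(0)=0$ and $\Sigma(j+1)-\Sigma(j)=o_j-\frac12$. Output $\eta\hat J$, where $\hat J$ is the least maximizer of $\Sigma$. Output 0 if there is none.

Let $J=\lfloor a\rfloor$, and let $e_i$ denote row $i$ of $e$. The signal $\kappa(a-j)$ is 1 for $j<J$ and 0 for $j>J$. By Cauchy–Schwarz, there are standard Gaussian random walks $W^\pm$ with
$$\Sigma(J\pm n)-\Sigma(J)\le1-\frac n2+\sqrt n\,\|e_i\|_2+W_n^\pm\le1+\|e_i\|_2^2-\frac n4+W_n^\pm.$$

Let $U=\max_\pm\sup_{n\ge0}(W_n^\pm-n/8)$. The process $\exp((W_n^\pm-n/8)/4)$ is a nonnegative martingale of mean 1. The maximal inequality gives $\mathbb P(U>u)\le2e^{-u/4}$, so $\mathbb EU\le8$.

Thus $\hat J$ exists almost surely and $|\hat J-J|\le8(1+\|e_i\|_2^2+U)$. It follows that $\mathbb E|\eta\hat J-y_i|\le\eta(73+8\|e_i\|_2^2)$. Sum over $i$. ∎

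### Proof of Theorem 3.5

A point that is stable at one radius is stable at every smaller radius. We may therefore replace $\rho=\infty$ by $\max\{A,8t/\epsilon\}$. Lemma 3.1 with Laplace noise, followed by Markov's inequality, gives error $Cm/\epsilon$.

Put $r=\min\{\rho,A\}/4$. If $r^2<8\ln(16d)$, then $r\le C\ln d$. Hence $A^2/r\ge cm/\epsilon$, and the Laplace bound suffices. Otherwise we analyze Algorithm 1 and use the better of the two mechanisms.

*Privacy.* Suppose $\varphi(x)>\rho/2$ and $\|x-x'\|_\infty\le1$. The rounded points are within distance 2 of $x$, and $\rho/2-2\ge r$. So they lie in $\mathcal V$, and they are equal or adjacent. By Lemma 3.3, their images under $F$ differ in $\ell_2$ norm by at most
$$\sqrt{4r/(\eta T)}=\epsilon/(4\sqrt t).$$
Split $\xi$ into its component along this difference and an independent remainder. This reduces the comparison to one dimension. Unit Gaussian noise gives parameters $(\epsilon',\delta)$, for $\epsilon'<1$, whenever the shift is less than $\epsilon'/\sqrt{2\ln(1.25/\delta)}$ (Dwork & Roth, 2014, Theorem A.1). This holds with $\epsilon'=\epsilon/2$, so Lemma 3.1 applies.

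*Accuracy.* Suppose a $\rho$-stable input passes the test. Rounding changes $f$ by at most 1. By Lemmas 3.3 and 3.4, the expected error is at most $1+73m\eta+32r$. Since $T>r^2/(16\ln(16d))$, we have $m\eta\le CA^2/r$. The expected error is thus at most $C(A+A^2/\rho)$. Twenty times this bound fails with probability at most $1/20+\delta/2\le0.1$, including the test. ∎

### Proof of Lemma 4.1

Write $\operatorname{Ent}(g)=\mathbb Eg\ln g-\mathbb Eg\ln\mathbb Eg$. We use three standard inequalities for $u\ge0$.

- On the uniform cube, $\operatorname{Ent}(u^2)\le\frac12\sum_i\mathbb E(u(s)-u(s^{\oplus i}))^2$ (Gross, 1975).
- On a finite space whose least atom has mass $\pi_*\le1/4$, $\operatorname{Ent}(u^2)\le2\ln(1/\pi_*)\operatorname{Var}(u)$ (Diaconis & Saloff-Coste, 1996, Theorem A.1).
- On any finite probability space, $\operatorname{Var}(u)\le\operatorname{Ent}(u^2)$. To see this, normalize $\mathbb Eu^2=1$ and use $\ln u\ge1-1/u$.

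*One block.* Let $b=1$, and let $u\ge0$ be a function on the endpoints of the pieces. Let $\mathcal D$ be the average squared difference of $u$ across a piece. By Cauchy–Schwarz, the squared oscillation of $u$ on an edge of $B$ has average at most $\ell^2\mathcal D$.

The vertex of $B$ nearest to $X$ is unique because $\ell$ is odd. It is uniformly distributed, and it lies on the edge containing $Z$. Let $S$ be its label, and put $\bar u(s)=\frac1k\sum_iu(s,i)$. The spectral gap of $\Gamma$ gives
$$\mathbb E_{s,i}(u(s,i)-\bar u(s))^2\le C\ell^2\mathcal D.$$
Combine this with the oscillation bound, first on the edge containing $Z$ and then on the edges that flip a bit. We obtain
$$\mathbb E(u(X)-\bar u(S))^2\le C\ell^2\mathcal D,\qquad\mathbb E_{s,i}(\bar u(s)-\bar u(s^{\oplus i}))^2\le C\ell^2\mathcal D.\tag{4}$$

Let $\tilde u(s)=\mathbb E[u^2\mid S=s]^{1/2}$. The triangle inequality in $L_2$ gives
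$$(\tilde u(s)-\bar u(s))^2\le\mathbb E[(u-\bar u(s))^2\mid S=s].$$
So the second bound in (4) also holds for $\tilde u$. Given $S$, the variable $X$ has at least four atoms, each of mass at least $1/(2k\ell)$. The first two standard inequalities now give
$$\operatorname{Ent}(u^2)=\operatorname{Ent}(\tilde u^2)+\mathbb E\operatorname{Ent}(u^2\mid S)\le C\ell^2(k+\ln\ell)\,\mathcal D.$$
The third gives $\mathcal D=4\,\mathbb E\operatorname{Var}(u\mid Z)\le4\,\mathbb E\operatorname{Ent}(u^2\mid Z)$.

Take $u(x)^2=\mathbb P(Y=y\mid X=x)$ and sum over $y$. This proves $I(X;Y)\le K\,I(X;Y\mid Z)$ with $K=C\ell^2(k+\ln\ell)$.

*Many blocks.* Conditioning on $(Z_{>j},X_{<j})$ leaves the law of $(Z_j,X_j)$ unchanged, and $Z_j\to X_j\to Y$ remains a Markov chain. By independence, data processing and the one-block bound,
$$\begin{aligned}I(Z;Y)=\sum_jI(Z_j;Y\mid Z_{>j})&\le\sum_jI(Z_j;Y\mid Z_{>j},X_{<j})\\&\le\sum_jI(X_j;Y\mid Z_{>j},X_{<j})\\&\le K\sum_jI(X_j;Y\mid Z_{\ge j},X_{<j}).\end{aligned}$$
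Given $X_{<j}$, the variables $Z_{<j}$ are independent of all the others. So the last sum equals $I(X;Y\mid Z)$. Finally, $I(X;Y)=I(Z;Y)+I(X;Y\mid Z)$. ∎

### Proof of Lemma 4.2

By Petersen's theorem, a 4-regular graph splits into two 2-factors. Orienting their cycles gives permutations $\pi_1,\pi_2$ such that the edges of $B$ are the pairs $\{v,\pi_av\}$. The matrices
$$U_1=\begin{pmatrix}1&2\\0&1\end{pmatrix},\qquad U_2=\begin{pmatrix}1&0\\2&1\end{pmatrix}$$
freely generate a free group (Sanov, 1947). Let $G$ have vertex set $V(B)\times SL_2(\mathbb Z/10^h\mathbb Z)$, and join $(v,W)$ to $(\pi_av,U_aW)$ for $a=1,2$. This is a cover of the stated size.

A cycle of length at most $2h$ would give a nonempty reduced word of that length equal to the identity modulo $10^h$. Over $\mathbb Z$, this word is not the identity and its entries have absolute value at most $9^h$. That is impossible, because $9^h+1<10^h$. ∎

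### Proof of Lemma 4.3

Let $V$ be the vertex set of $G$, let $d_G$ be its path distance, and let $\bar d=\min\{d_G,h\}$, which is a metric. Extend $\lambda$ affinely along edges. The extension is 1-Lipschitz into $\ell_1^k$ and takes values in $[0,1]^k$.

*Step 1: embedding.* Greedily color $V$ with at most $2\cdot9^h$ colors so that distinct vertices of one color are more than $2h$ apart. Write $\chi(v)$ for the color of $v$. Since $|V|\le2^{16k}$, we can assign distinct strings $\gamma(v)\in\{\pm1\}^{16k}$ to the vertices. Define
$$\iota(p)_{i,j}=\sum_{v:\chi(v)=i}\gamma_j(v)\,(h-d_G(p,v))_+.$$
The summands have disjoint closed supports, so $\iota$ is 1-Lipschitz along paths. Its dimension is at most $32k\,9^h$.

Next define the 1-Lipschitz functions
$$z_v(x)=h-\Big(\min_j\gamma_j(v)\,x_{\chi(v),j}\Big)_+.$$
We claim that $z_v(\iota(p))=\bar d(p,v)$. If $d_G(p,v)<h$, the minimum equals $h-d_G(p,v)$. Otherwise row $\chi(v)$ is zero or a positive multiple of a different string, so the minimum is nonpositive.

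*Step 2: locating a center.* For $q\in G$, set
$$\Phi_x(q)=\max_{v\in V}\big(\bar d(q,v)-2z_v(x)\big).$$
Put $a=h/10$. Fix $v_0\in V$ and $x\in\mathcal N(\iota(v_0),a)$, so that $|z_v(x)-\bar d(v_0,v)|\le a$ for all $v$.

The term indexed by $v$ is at most $\bar d(q,v_0)-\bar d(v_0,v)+2a$. The term indexed by $v_0$ is at least $\bar d(q,v_0)-2a$. Hence every maximizing vertex is within $4a$ of $v_0$, and $|\Phi_x(q)-\bar d(q,v_0)|\le2a$. In particular,
$$\Phi_x(q)-\min\Phi_x\ge\bar d(q,v_0)-4a.\tag{5}$$

Let $\mathcal T$ be the ball of radius $5a=h/2$ around $v_0$. By the girth bound, $\mathcal T$ is a tree whose own metric agrees with $d_G$ and $\bar d$. Let $q_x$ minimize $\Phi_x$. By (5), it is within $4a$ of $v_0$.

There are maximizing vertices $v,v'$ at $q_x$, possibly both equal to $q_x$, whose connecting path in $\mathcal T$ contains $q_x$. Otherwise all maximizers would lie in one component of $\mathcal T\setminus\{q_x\}$, and a small move into that component would decrease $\Phi_x$.

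For any $q\in\mathcal T$, the path from $q$ to one of $v,v'$ passes through $q_x$. Since $\Phi_x$ is also 1-Lipschitz in $q$,
$$\Phi_x(q)=\Phi_x(q_x)+d_G(q,q_x)\qquad(q\in\mathcal T).\tag{6}$$
So the minimizer is unique. For $x,x'\in\mathcal N(\iota(v_0),a)$, applying (6) twice gives
$$2d_G(q_x,q_{x'})=\Phi_x(q_{x'})-\Phi_x(q_x)+\Phi_{x'}(q_x)-\Phi_{x'}(q_{x'})\le4\|x-x'\|_\infty.$$
Thus $x\mapsto\lambda(q_x)$ is 2-Lipschitz on this ball. At $x=\iota(v_0)$ we have $\Phi_x=\bar d(\cdot,v_0)$, so $q_x=v_0$.

*Step 3: a ReLU formula.* On all of $\mathbb R^D$, define
$$\mu(x)=\max_{v,v'\in V}\Big(\tfrac12\bar d(v,v')-z_v(x)-z_{v'}(x)\Big),\qquad\Lambda_0(x)=\sum_{u\in V}\big(1+\mu(x)-\Phi_x(u)\big)_+\lambda(u).$$
The triangle inequality gives $\Phi_x\ge\mu(x)$. For $x$ as in Step 2, the pair $v,v'$ found there shows that $\mu(x)=\Phi_x(q_x)$.

By (6), the coefficient of $\lambda(u)$ is then $(1-d_G(u,q_x))_+$ for $u\in\mathcal T$. For $u\notin\mathcal T$, both expressions vanish, by (5) and $a\ge1$. Hence $\Lambda_0(x)=\lambda(q_x)$.

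*Step 4: cutting off.* Put $\zeta(x)=\min_{v\in V}\|x-\iota(v)\|_\infty$ and define
$$\Lambda(x)_j=\min\big\{\Lambda_0(x)_j,\ \kappa(3-4\zeta(x)/a)\big\}.$$
Where $\zeta\le a/2$ we have $\Lambda=\Lambda_0$, which proves property 1. Where $\zeta<a$, the map is locally $(2+4k/a)$-Lipschitz. Where $\zeta>3a/4$ it is zero, because $\Lambda_0\ge0$. These two open sets cover $\mathbb R^D$, which proves property 2.

The formulas use $2^{O(k)}$ affine operations, maxima and minima. They therefore define a ReLU network of that size. ∎

### Proof of Lemma 4.4

Let $b=\lceil C_0\tau\ell^2\rceil$, where the universal constant $C_0\ge1$ is fixed at the end, and let $c_0=1/(2C_0)$. Then $bk\le m$ and $bD\le d$. Put $w=\ell\lfloor\tau/\epsilon\rfloor\ge\tau\ell/(2\epsilon)$, and define
$$f(x^1,\dots,x^b)=\frac w{42b}\big(\Lambda(x^1/w),\dots,\Lambda(x^b/w)\big).$$
Pad $f$ with unused inputs and zero outputs.

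Every point of $G$ is within $1/2$ of a vertex. By Lemma 4.3, every input $(w\iota(p_1),\dots,w\iota(p_b))$ is therefore $(wh/40)$-stable, and hence $\rho$-stable in the stated range. If $k=h$, then $f$ is globally 1-Lipschitz and has size $d^{O(1)}$.

Suppose a private mechanism $\mathcal M$ has error at most $wk/1680$. Draw $X,Z$ as in Lemma 4.1. Lift each $X_j$ to an independent uniform preimage $p_j\in G$, and run $\mathcal M$ on $(w\iota(p_j))_j$. Multiply the first $bk$ outputs by $42b/w$ and threshold them at $1/2$ to obtain $Y\in\{0,1\}^{bk}$. If the output is $\perp$, set $Y=0$.

*Accuracy forces information.* Let $S_j$ be the label of the vertex nearest to $X_j$. The concatenation $S$ is uniform on $\{0,1\}^{bk}$. Lemma 4.3 gives $\|\Lambda(\iota(p_j))-S_j\|_1\le1$.

With probability at least $0.9$, the rescaled output is thus within $bk/40+b\le bk/20$ of $S$. In that event $Y$ has at most $bk/10$ wrong bits. The expected fraction of wrong bits is therefore at most $1/5$. By bitwise Fano and concavity of the binary entropy $\mathsf H$,
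$$I(X;Y)\ge I(S;Y)\ge bk\,(\ln2-\mathsf H(1/5))\ge bk/6.\tag{7}$$

*Privacy limits information.* Fix $Z$. Then $X$ is uniform on $2^b$ values. Let $P_x$ be the law of $Y$ given $X=x$.

For two such values, couple their lifts by choosing in each block a uniform lift of the edge containing $Z_j$. Both marginals are correct because $G$ is a cover. The resulting inputs are within $\ell_\infty$ distance $w/\ell=\lfloor\tau/\epsilon\rfloor$. By group privacy, the two laws satisfy (1) with parameters $(\tau,\delta')$, where
$$\delta'=\tau e^\tau\delta/\epsilon\le\tau\sqrt\delta/\epsilon\le\tau/m.$$

Let $\bar P$ be the average of the $2^b$ laws. Then $P_x(E)\le e^\tau\bar P(E)+\delta'$ for every event $E$, and $P_x\le2^b\bar P$. For $E=\{y:P_x(y)>2e^\tau\bar P(y)\}$, the first inequality gives $P_x(E)\le2\delta'$. Consequently
$$\mathrm{KL}(P_x\|\bar P)\le\tau+\ln2+2\delta'b\ln2\le4\tau,$$
and so $I(X;Y\mid Z)\le4\tau$.

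Lemma 4.1, inequality (7) and $\ln\ell\le2k$ now give $b\le C\tau\ell^2$, with $C$ independent of $C_0$. Choosing $C_0>C$ yields a contradiction. Hence the error exceeds $wk/1680\ge c\tau\ell k/\epsilon$. ∎

### Proof of Theorem 4.5

First take $f(x)=(x_1,0,\dots,0)$ and two inputs that differ by $\lfloor1/\epsilon\rfloor$ in the first coordinate. An error below half this distance would imply $0.9\le0.1e+e\delta/\epsilon$, which is false. So $\alpha^*(\rho)\ge c/\epsilon$, which proves the theorem for bounded $m$.

Now assume that $m$ exceeds a large constant. Put $n=c_0m$ and $\tau_0=t/2\ge1$. Let $H$ be the largest even integer with $32\cdot9^H\le\sqrt d$. Since $d\ge m^2$,
$$H=\Theta(\ln d),\qquad\min\{H,n\}\ge40,\qquad32m\,9^H\le d,\qquad\ln\sqrt m\le2H.$$
We apply Lemma 4.4 with the following choices.

*Case 1: $n\le\tau_0H$.* Take $\ell=1$. Let $k=h$ be the largest even integer at most $\min\{H,n\}$, and let $\tau=\min\{\tau_0,n/k\}$. Then $n/2\le\tau k\le n$. This gives $\alpha^*(\rho)\ge cm/\epsilon$ for every $\rho$.

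*Case 2: $n>\tau_0H$.* Take $\tau=\tau_0$ and $h=H$. Let $\ell_1$ be the largest odd integer at most $\sqrt{n/(\tau H)}$. The choice $k=H$, $\ell=\ell_1$ gives, for every $\rho$,
$$\alpha^*(\rho)\ge c\,\tau\ell_1H/\epsilon\ge cA.\tag{8}$$
This settles $\rho=\infty$, and all networks used so far are globally 1-Lipschitz and of polynomial size.

For finite $\rho$, let $\ell_2$ be the least odd integer at least $80\epsilon\rho/(\tau H)$. If $\ell_2>\ell_1$, then $\rho\ge cA$ and (8) suffices.

Otherwise take $\ell=\ell_2$, and let $k$ be the largest even integer at most $n/(\tau\ell^2)$. Then $k\ge H$ and $\rho\le\tau\ell h/(80\epsilon)$. Since $\ell\le2+80\epsilon\rho/(\tau H)$,
$$\alpha^*(\rho)\ge\frac{cn}{\epsilon\ell}\ge c\min\Big\{\frac m\epsilon,\frac{A^2}\rho\Big\}.$$
Together with (8), this proves the theorem. ∎

## C. Discussion

**Is the dependence on $d$ caused by nonlinearity?** Yes. Suppose $f(x)=Wx$ and $\|W\|_{\infty\to1}\le1$. Grothendieck's factorization (Pisier, 2012) gives $W=D_1UD_2$, where $D_1,D_2$ are diagonal with unit Frobenius norm and $\|U\|_{2\to2}\le C$. The map $x\mapsto UD_2x$ has $\ell_2$ sensitivity at most $C$. Adding Gaussian noise to it and then applying $D_1$ gives error $O(\sqrt{mt}/\epsilon)$ for every $d$. In the range of Theorem 4.5, globally Lipschitz ReLU networks can require more by a factor of order $\min\{\sqrt{\ln d},\sqrt{m/t}\}$.

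**Limitations:**

1. Algorithm 1 establishes the optimal error but is not practical. The map $F$ solves a convex feasibility problem over all stable lattice points, and the noise array is infinite.
2. The hard networks for finite $\rho$ can have size exponential in $m$. Polynomial size is proved for the bound $\min\{m/\epsilon,A\}$.
3. Tightness is proved only for $d\ge m^2$, $\epsilon\le1$ and $\delta\le\epsilon^2/(10m^2)$, with unoptimized constants. The source paper's experiments lie outside this range.
4. The lower bounds are worst-case, so a particular trained network may admit smaller error.
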